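\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\hs}{\hat\sigma}

\begin{document}

\title{A short proof of the convergence rates of the inexact symmetric proximal ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adona and Gon\c calves proved $\mathcal O(1/\sqrt k)$ pointwise and $\mathcal O(1/k)$ ergodic rates for a symmetric proximal alternating direction method of multipliers (ADMM) whose first subproblem is solved up to a relative error. We give a short proof of both rates, under the same hypotheses and on the whole parameter domain. The proof records the constraint residual twice per iteration, before and after the second subproblem. In these variables the descent estimate has no cross term, and the second subproblem bounds one residual in terms of the other. The inequality defining the domain says exactly that these two estimates can be combined. The resulting constants are in closed form, and the original constants are also recovered.
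\end{abstract}

\section{Introduction}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\norm{z}_Q^2:=\inner{Qz}{z}$ for a symmetric positive semidefinite matrix $Q$. For a convex function $h$, the set $\partial_\varepsilon h(x)$ consists of the vectors $u$ with $h(x')\ge h(x)+\inner{u}{x'-x}-\varepsilon$ for all $x'$, and $\partial h:=\partial_0h$.

The problem of interest is
\begin{equation}\label{prob}
\min\{f(x)+g(y): Ax+By=b\},
\end{equation}
with proper closed convex functions $f$ on $\R^n$ and $g$ on $\R^p$, and with data $A\in\R^{m\times n}$, $B\in\R^{m\times p}$, $b\in\R^m$. The ADMM \cite{GM76,GM75} minimizes the augmented Lagrangian of \eqref{prob} in $x$, then in $y$, and then updates the multiplier. Its symmetric version updates the multiplier after each minimization, with stepsizes $\tau$ and $\theta$. For exactly solved subproblems, convergence domains for $(\tau,\theta)$ were found by He, Ma and Yuan \cite{HMY}, Gu, Jiang and Han \cite{GJH}, and Bai, Li, Xu and Zhang \cite{BLXZ}.

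Adona and Gon\c calves \cite{AG} allowed a relative error in the first subproblem, extending the cases $\tau=0$ \cite{AGM1} and $\theta=1$ \cite{AGM2}. Their main results are a pointwise and an ergodic rate \cite[Theorems 2.12 and 2.14]{AG}. The proof uses nine auxiliary results to place the method in a variant \cite{GMM} of the hybrid proximal extragradient (HPE) framework \cite{MS,SS}. It requires an HPE parameter $\sigma$, found by continuity from four polynomial inequalities, a correction sequence depending on $\sigma$, and an auxiliary positive definite matrix for the first iteration. The exact analysis in \cite[Theorem 3.2]{GJH} is of a similar kind: it treats $\theta<1$, $\theta=1$ and $\theta>1$ separately and tunes a free weight in the last case. In both papers the effort goes into a cross term between $B(y_{k-1}-y_k)$ and the constraint residual.

Our aim is to prove the rates of \cite{AG} without these devices. We work with the two residuals
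\begin{equation}\label{ew}
e_k:=A\tx_k+By_{k-1}-b,\qquad w_k:=A\tx_k+By_k-b,
\end{equation}
where $\tx_k$ and $y_k$ are the outputs of the two subproblems. Leaving aside proximal terms and errors, the argument consists of two facts. First, iteration $k$ lowers a squared distance to a solution by at least a fixed multiple of
\[
(1-\tau)\norm{e_k}^2+(1-\theta)\norm{w_k}^2,
\]
a quantity that may be negative when $\theta>1$. Second, the $y$-subproblem forces
\[
\norm{w_k}^2\le\norm{e_k}^2+\frac{(1-\theta)^2}{1-\tau^2}\norm{w_{k-1}}^2\qquad(k\ge2).
\]
We sum both over $k$ and substitute one into the other, as in a small-gain argument \cite{Zames}. No parameter has to be tuned.

Several ingredients are inherited. The matrix $M$ below appears in \cite{GJH,HMY,AG}, and Lemma~\ref{lem:desc} restates in the variables \eqref{ew} what is found in \cite[Theorem 2.4, Lemmas 2.5 and 2.8]{AG}. Comparing two consecutive $y$-subproblems is classical \cite{Glo}; for the symmetric method see \cite[Lemma 3.3]{GJH} and \cite[Lemma 2.9]{AG}. The latter also estimates the first step by the triangle inequality. The passage from summed estimates to rates follows \cite{MS,GMM,AG}. Our contribution is the organization of the proof around \eqref{ew}, the recursion above, and its extension to $k=1$. Everything we use is proved here.

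Section~\ref{sec:main} states the method and proves the two rates. Section~\ref{sec:const} converts our constants into those of \cite{AG}, and Section~\ref{sec:final} closes with some comments.

\section{Inexact symmetric proximal ADMM}\label{sec:main}

We first recall the method of \cite{AG}, written with the residuals \eqref{ew}.

\medskip
\noindent\textbf{Algorithm 1.}

\noindent\textbf{Step 0.} Take $(x_0,y_0,\gamma_0)\in\R^n\times\R^p\times\R^m$, $\beta>0$, $\ts,\hs\in[0,1)$, symmetric matrices $G\succ0$ and $H\succeq0$, and $(\tau,\theta)$ in the domain $\mathcal R_{\ts}$ given by
\begin{equation}\label{region}
\begin{gathered}
-1<\tau<1-\ts,\qquad \tau+\theta>0,\\
(1-\tau^2)(2-\tau-\theta-\ts)>(1-\theta)^2(1-\tau-\ts).
\end{gathered}
\end{equation}
Perform the following steps for $k=1,2,\dots$

\noindent\textbf{Step 1.} Find $(\tx_k,u_k)$ such that, with $\tg_k:=\gamma_{k-1}-\beta e_k$ and $x_k:=x_{k-1}-G^{-1}u_k$,
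\begin{equation}\label{err}
u_k\in\partial f(\tx_k)-A^*\tg_k,\qquad
\norm{\tx_k-x_k}_G^2\le\ts\beta\norm{e_k}^2+\hs\norm{\tx_k-x_{k-1}}_G^2 .
\end{equation}

\noindent\textbf{Step 2.} Put $\gamma_{k-1/2}:=\gamma_{k-1}-\tau\beta e_k$.

\noindent\textbf{Step 3.} Let $y_k$ minimize
$g(y)-\inner{\gamma_{k-1/2}}{By}+\frac\beta2\norm{A\tx_k+By-b}^2+\frac12\norm{y-y_{k-1}}_H^2$.

\noindent\textbf{Step 4.} Put $\gamma_k:=\gamma_{k-1/2}-\theta\beta w_k$.

\begin{remark}\label{rem:par}
Set
\[
s:=\tau+\theta>0,\qquad t:=\theta-1,\qquad \alpha:=1-\tau-\ts>0,\qquad \kappa:=\frac{t^2}{1-\tau^2}.
\]
Divided by $1-\tau^2$, the last condition in \eqref{region} reads
\begin{equation}\label{delta}
\delta:=\alpha(1-\kappa)-t>0 .
\end{equation}
In particular $t<\alpha$. If $t>0$, then also $\kappa<1$ and $t<(1-\tau)(1-\kappa)$.
\end{remark}

As in \cite{AG}, we consider any sequence generated by Algorithm~1 and make a single assumption.

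\medskip
\noindent\textbf{Assumption 1.} The operator
\[
T(x,y,\gamma):=\big(\partial f(x)-A^*\gamma,\ \partial g(y)-B^*\gamma,\ Ax+By-b\big)
\]
has a zero.

\subsection{Auxiliary results}

The operator $T$ is monotone, being the sum of $(\partial f,\partial g,-b)$ and a skew-symmetric linear map. Distances are measured with
\[
M:=\begin{bmatrix}G&0&0\\[1mm]
0&H+\frac{(s-\tau\theta)\beta}{s}B^*B&-\frac\tau sB^*\\[1mm]
0&-\frac\tau sB&\frac1{s\beta}I\end{bmatrix}.
\]
This matrix is positive semidefinite, because its quadratic form is
\begin{equation}\label{M}
\norm{(x,y,\gamma)}_M^2=\norm x_G^2+\norm y_H^2+(1-\tau)\beta\norm{By}^2+\frac1{s\beta}\norm{\gamma-\tau\beta By}^2 .
\end{equation}
Let $z_k:=(x_k,y_k,\gamma_k)$ and $\tz_k:=(\tx_k,y_k,\tg_k)$. Fix any $z^*\in T^{-1}(0)$ and put $d:=\norm{z_0-z^*}_M^2$. For $k\ge1$ write
\begin{gather*}
p_k:=B(y_{k-1}-y_k)=e_k-w_k,\qquad h_k:=\norm{y_{k-1}-y_k}_H^2,\\
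r_k:=M(z_{k-1}-z_k),\qquad D_k:=\norm{\tz_k-z_{k-1}}_M^2-\norm{\tz_k-z_k}_M^2,
\end{gather*}
and let $v_k$ be the second block of $r_k$. Steps 2 and 4 give
\begin{equation}\label{dgamma}
\gamma_{k-1}-\gamma_k=\beta(\tau e_k+\theta w_k)=\beta(\tau p_k+sw_k).
\end{equation}

We start with the descent estimate.

\begin{lemma}\label{lem:desc}
For every $k\ge1$ we have $r_k=(u_k,v_k,w_k)\in T(\tz_k)$ and
\begin{gather}
\norm{z_k-z^*}_M^2+\sum_{i=1}^kD_i\le d,\label{fejer}\\
D_k\ge(1-\hs)\norm{\tx_k-x_{k-1}}_G^2+h_k+\alpha\beta\norm{e_k}^2-t\beta\norm{w_k}^2 .\label{desc}
\end{gather}
\end{lemma}

\begin{proof}
By Step 1 and \eqref{dgamma}, the first and third blocks of $r_k$ are $u_k$ and $w_k$, and
$v_k=H(y_{k-1}-y_k)+\beta B^*((1-\tau)e_k-w_k)$. Optimality in Step 3 means that
\begin{equation}\label{xi}
\xi_k:=B^*\big(\gamma_{k-1}-\beta(\tau e_k+w_k)\big)+H(y_{k-1}-y_k)\in\partial g(y_k).
\end{equation}
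Since $v_k=\xi_k-B^*\tg_k$, we get $r_k\in T(\tz_k)$. Expanding squares gives, for every $z$,
\begin{equation}\label{three}
\norm{z_{i-1}-z}_M^2-\norm{z_i-z}_M^2=D_i+2\inner{r_i}{\tz_i-z}.
\end{equation}
For $z=z^*$ the inner product is nonnegative by monotonicity, and summing yields \eqref{fejer}.

Next, \eqref{M} and \eqref{dgamma} give
\begin{align}
\norm{\tz_k-z_{k-1}}_M^2&=\norm{\tx_k-x_{k-1}}_G^2+h_k+(1-\tau)\beta\norm{p_k}^2+\tfrac\beta s\norm{(1-\tau)e_k+\tau w_k}^2,\label{S1}\\
\norm{\tz_k-z_k}_M^2&=\norm{\tx_k-x_k}_G^2+\tfrac\beta s\norm{(1-\tau)e_k-\theta w_k}^2.\label{S2}
\end{align}
The last terms of these two lines differ by $\beta\inner{w_k}{2(1-\tau)e_k+(\tau-\theta)w_k}$. Adding $(1-\tau)\beta\norm{e_k-w_k}^2$ cancels the cross term and leaves $(1-\tau)\beta\norm{e_k}^2-t\beta\norm{w_k}^2$. The error condition in \eqref{err} now gives \eqref{desc}.
\end{proof}

The only term in \eqref{desc} that can be negative is the last one. The next lemma controls it. Put
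\[
E_k:=\beta\sum_{i=1}^k\norm{e_i}^2,\qquad W_k:=\beta\sum_{i=1}^k\norm{w_i}^2 .
\]

\begin{lemma}\label{lem:gain}
For every $k\ge1$ we have $(1-\kappa)W_k\le E_k+4d/(1+\tau)$.
\end{lemma}

\begin{proof}
Set $w_0:=0$ and $h_0:=4d$. The lemma follows by summation from
\begin{equation}\label{rec}
\norm{w_k}^2\le\norm{e_k}^2+\kappa\norm{w_{k-1}}^2+\frac{h_{k-1}-h_k}{(1+\tau)\beta}\qquad(k\ge1).
\end{equation}

Let $k\ge2$. By \eqref{dgamma} and \eqref{xi},
\[
\xi_{k-1}-\xi_k=\beta B^*(\tau e_k+w_k+tw_{k-1})+H(y_{k-2}-y_{k-1})-H(y_{k-1}-y_k).
\]
The inner product of this vector with $y_{k-1}-y_k$ is nonnegative, as $\partial g$ is monotone. Since $2\inner{H(y_{k-2}-y_{k-1})}{y_{k-1}-y_k}\le h_{k-1}+h_k$, we obtain
\begin{equation}\label{mono}
h_k-h_{k-1}\le2\beta\inner{p_k}{\tau e_k+w_k+tw_{k-1}}.
\end{equation}
Substituting $2(\tau e_k+w_k)=(1+\tau)(e_k+w_k)-(1-\tau)p_k$ turns this into
\[
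(1+\tau)\big(\norm{w_k}^2-\norm{e_k}^2\big)+\frac{h_k-h_{k-1}}\beta
\le2t\inner{p_k}{w_{k-1}}-(1-\tau)\norm{p_k}^2\le\frac{t^2\norm{w_{k-1}}^2}{1-\tau},
\]
which is \eqref{rec}.

Let $k=1$. By \eqref{M}, \eqref{dgamma} and \eqref{fejer},
\[
h_1+(1-\tau)\beta\norm{p_1}^2+s\beta\norm{w_1}^2\le\norm{z_0-z_1}_M^2\le2d+2\norm{z_1-z^*}_M^2\le4d-2D_1 .
\]
With \eqref{desc} and $s=1+\tau+t$, this gives
\begin{equation}\label{first}
h_1+\beta\Big[2\alpha\norm{e_1}^2+(1-\tau)\norm{p_1}^2+(1+\tau-t)\norm{w_1}^2\Big]\le4d .
\end{equation}
Hence \eqref{rec} holds provided that $t\norm{w_1}^2\le(2\alpha+1+\tau)\norm{e_1}^2+(1-\tau)\norm{p_1}^2$. This is trivial if $t\le0$. If $t>0$, Young's inequality for $-2t\inner{e_1}{p_1}$ gives
\[
t\norm{w_1}^2=t\norm{e_1-p_1}^2\le(t+1+\tau)\norm{e_1}^2+\big(t+\kappa(1-\tau)\big)\norm{p_1}^2,
\]
and we have $t<\alpha$ and $t+\kappa(1-\tau)<1-\tau$ by Remark~\ref{rem:par}.
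\end{proof}

We now combine the two lemmas. The constants
\begin{equation}\label{CL}
C:=1+\frac{4\alpha}{1+\tau},\qquad
L:=\frac{\hs\,C}{1-\hs}+\Big(\ts+\frac{2(1-\tau)^2+2\theta^2}{s}\Big)\Big(\frac1\alpha+\frac C\delta\Big)
\end{equation}
depend only on $\tau,\theta,\ts,\hs$.

\begin{proposition}\label{prop:sum}
For every $k\ge1$,
\begin{equation}\label{key}
\sum_{i=1}^kD_i\ge-(C-1)d,\qquad\sum_{i=1}^k\norm{\tz_i-z_i}_M^2\le Ld .
\end{equation}
\end{proposition}

\begin{proof}
Let $X_k:=\sum_{i=1}^k\norm{\tx_i-x_{i-1}}_G^2$. By Lemmas~\ref{lem:desc} and~\ref{lem:gain},
\[
d\ \ge\ \sum_{i=1}^kD_i\ \ge\ (1-\hs)X_k+\alpha E_k-tW_k\ \ge\ (1-\hs)X_k+\delta W_k-(C-1)d .
\]
Since $\delta>0$, this proves the first inequality, as well as $X_k\le Cd/(1-\hs)$ and $W_k\le Cd/\delta$. Since $t<\alpha$, it also gives $E_k\le d/\alpha+W_k$. By \eqref{S2} and \eqref{err}, the second sum in \eqref{key} is therefore at most
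\[
\hs X_k+\ts E_k+\tfrac2s\big((1-\tau)^2E_k+\theta^2W_k\big)\le Ld.\qedhere
\]
\end{proof}

\subsection{Pointwise and ergodic convergence rates of Algorithm 1}

Let $\lambda_M$ be the largest eigenvalue of $M$, so that $\norm{Mz}^2\le\lambda_M\norm z_M^2$, and let
\[
d_0:=\inf\{\norm{z_0-z^*}_M^2: z^*\in T^{-1}(0)\}.
\]
As $z^*$ was arbitrary, it suffices to prove the bounds below with $d$ in place of $d_0$.

\begin{theorem}[Pointwise rate]\label{th:pt}
For every $k\ge1$,
\[
u_k\in\partial f(\tx_k)-A^*\tg_k,\qquad v_k\in\partial g(y_k)-B^*\tg_k,\qquad w_k=A\tx_k+By_k-b,
\]
and
\[
\min_{1\le i\le k}\norm{(u_i,v_i,w_i)}\le\sqrt{\frac{2\lambda_Md_0(1+2L)}k}.
\]
\end{theorem}

\begin{proof}
The first line is the inclusion in Lemma~\ref{lem:desc}. Moreover,
\[
\frac{\norm{r_i}^2}{\lambda_M}\le\norm{z_{i-1}-z_i}_M^2\le2\norm{\tz_i-z_{i-1}}_M^2+2\norm{\tz_i-z_i}_M^2=2D_i+4\norm{\tz_i-z_i}_M^2 .
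\]
By \eqref{fejer} and \eqref{key}, the sum of the right-hand sides over $i\le k$ is at most $2(1+2L)d$.
\end{proof}

\begin{theorem}[Ergodic rate]\label{th:erg}
Let a superscript $a$ denote the mean over $i=1,\dots,k$, as in $\tx_k^a:=\frac1k\sum_{i=1}^k\tx_i$, and put
\[
\varepsilon_k^a:=\frac1k\sum_{i=1}^k\inner{u_i+A^*\tg_i}{\tx_i-\tx_k^a},\qquad
\zeta_k^a:=\frac1k\sum_{i=1}^k\inner{v_i+B^*\tg_i}{y_i-y_k^a}.
\]
For every $k\ge1$ we have $\varepsilon_k^a\ge0$, $\zeta_k^a\ge0$,
\[
u_k^a\in\partial_{\varepsilon_k^a}f(\tx_k^a)-A^*\tg_k^a,\qquad
v_k^a\in\partial_{\zeta_k^a}g(y_k^a)-B^*\tg_k^a,\qquad
w_k^a=A\tx_k^a+By_k^a-b,
\]
and
\[
\norm{(u_k^a,v_k^a,w_k^a)}\le\frac{2\sqrt{\lambda_Md_0C}}k,\qquad
\varepsilon_k^a+\zeta_k^a\le\frac{3d_0(1+2C+L)}{2k}.
\]
\end{theorem}

\begin{proof}
Averaging the inequalities $f(x)\ge f(\tx_i)+\inner{u_i+A^*\tg_i}{x-\tx_i}$ and using convexity gives
\[
f(x)\ge f(\tx_k^a)+\inner{u_k^a+A^*\tg_k^a}{x-\tx_k^a}-\varepsilon_k^a\qquad\text{for all }x.
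\]
This is the first inclusion, and the choice $x=\tx_k^a$ shows that $\varepsilon_k^a\ge0$. The same argument applies to $g$. The formula for $w_k^a$ holds by linearity.

By \eqref{fejer} and \eqref{key}, $\norm{z_i-z^*}_M^2\le Cd$ for all $i$. As $C\ge1$, we get $\norm{z_0-z_k}_M\le2\sqrt{Cd}$, and the first bound follows from $r_k^a=M(z_0-z_k)/k$.

For the second bound, note that $A(\tx_i-\tx_k^a)+B(y_i-y_k^a)=w_i-w_k^a$ and $\sum_i\inner{\tg_i}{w_i-w_k^a}=\sum_i\inner{w_i}{\tg_i-\tg_k^a}$. Hence
\[
2k(\varepsilon_k^a+\zeta_k^a)=2\sum_{i=1}^k\inner{r_i}{\tz_i-\tz_k^a}\le\norm{\tz_k^a-z_0}_M^2+(C-1)d,
\]
where we summed \eqref{three} with $z=\tz_k^a$ and used \eqref{key}. Writing $\tz_i-z_0=(\tz_i-z_i)+(z_i-z^*)+(z^*-z_0)$ shows that $\norm{\tz_i-z_0}_M^2\le3(L+C+1)d$. By convexity the same bound holds for $\tz_k^a$. The right-hand side above is therefore at most $3(1+2C+L)d$.
\end{proof}

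\begin{remark}\label{rem:any}
(a) Residuals of size at most $\rho$ are thus reached within $\mathcal O(1/\rho^2)$ iterations by the best iterate, and within $\mathcal O(1/\rho)$ iterations by the means.
(b) The last two proofs do not use the formulas \eqref{CL}. They apply to any constants $C\ge1$ and $L$ for which \eqref{key} holds for all $k$ and all $z^*$.
\end{remark}

\section{Comparison with the original constants}\label{sec:const}

Theorems 2.12 and 2.14 of \cite{AG} are the two theorems above, with maxima of the components on the left-hand sides, and with $1+2L$, $C$ and $1+2C+L$ replaced respectively by
\[
\mathcal C_1=\frac{2\mathcal C_2}{1-\sigma}-1,\qquad
\mathcal C_2=1+\frac{4\varphi}s\Big(\frac1{1+\tau}+\frac1\vartheta\Big),\qquad
\mathcal C_3=\frac{3-2\sigma}{1-\sigma}\,\mathcal C_2 .
\]
In other words, they correspond to the pair
\begin{equation}\label{pair}
(C_\sigma,L_\sigma):=\Big(\mathcal C_2,\ \frac{\mathcal C_2}{1-\sigma}-1\Big).
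\end{equation}
Here, in our notation, $\vartheta=\sqrt{(2\alpha+1-\tau)(2\alpha+1+\tau-t)}-2\alpha$, and $\sigma\in[\hs,1)$ is such that
\begin{equation}\label{signs}
\begin{aligned}
\varphi&:=s\alpha-(1-\sigma)(1-\tau)\ge0,&
\widehat\varphi&:=s\alpha-(1-\sigma)(1-\tau)(1+\theta)\ge0,\\
\widetilde\varphi&:=s(\alpha-t)-(1-\sigma)>0,&\quad
\overline\varphi&:=(1+\tau)\big[(1+\tau)\widehat\varphi-2\tau\varphi\big]\widetilde\varphi-t^2\varphi^2\ge0.
\end{aligned}
\end{equation}
We have $\vartheta>0$, because $t<\min\{\alpha,1\}$ by Remark~\ref{rem:par} and so
\[
(2\alpha+1-\tau)(2\alpha+1+\tau-t)-4\alpha^2=(1-\tau^2)+\big(2\alpha-(1-\tau)t\big)+2\alpha(1-t)>0 .
\]

At $\sigma=1$ the quantities $\varphi,\widehat\varphi,\widetilde\varphi,\overline\varphi$ take the positive values $s\alpha$, $s\alpha$, $s(\alpha-t)$, $s^2\alpha(1-\tau^2)\delta$. Thus \eqref{signs} holds for $\sigma$ near $1$, and this is how $\sigma$ is chosen in \cite[Proposition 2.7]{AG}. As $\sigma\uparrow1$,
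\[
C_\sigma\to C+4\alpha/\vartheta>C,\qquad L_\sigma\to\infty .
\]
Hence \emph{Theorems~\ref{th:pt} and~\ref{th:erg} imply the two theorems of \cite{AG}, with their stated constants, for every $\sigma$ sufficiently close to $1$.}

One may also want these constants for the remaining solutions $\sigma$ of \eqref{signs}. The conditions \eqref{signs} encode the weights $\eta_k$ of \cite[Theorem 2.10]{AG}, so for this purpose we borrow those weights and apply them to the inequalities already proved. Nothing above depends on this step.

\begin{proposition}
Theorems~\ref{th:pt} and~\ref{th:erg} hold with $(C,L)$ replaced by \eqref{pair}, for every $\sigma\in[\hs,1)$ satisfying \eqref{signs}.
\end{proposition}

\begin{proof}
Let $S_k:=\norm{\tz_k-z_{k-1}}_M^2$ and $\eta_k:=\widetilde\varphi\beta\norm{w_k}^2+\varphi h_k/(1+\tau)\ge0$ for $k\ge1$. Substituting $e_k=p_k+w_k$ in \eqref{desc} and \eqref{S1}, and using $\sigma\ge\hs$, we find
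\[
F_k:=s\big(D_k-(1-\sigma)S_k\big)\ge\beta\big(\widehat\varphi\norm{p_k}^2+2\varphi\inner{p_k}{w_k}+\widetilde\varphi\norm{w_k}^2\big).
\]
For $k\ge2$, \eqref{mono} then gives
\[
\frac{F_k-\eta_k+\eta_{k-1}}\beta\ge\Big(\widehat\varphi-\frac{2\tau\varphi}{1+\tau}\Big)\norm{p_k}^2-\frac{2t\varphi}{1+\tau}\inner{p_k}{w_{k-1}}+\widetilde\varphi\norm{w_{k-1}}^2\ge0,
\]
since $\widetilde\varphi>0$ and this form has determinant $\overline\varphi/(1+\tau)^2\ge0$. For $k=1$, the bracket in \eqref{first} equals
\[
(2\alpha+1-\tau)\norm{p_1}^2+4\alpha\inner{p_1}{w_1}+(2\alpha+1+\tau-t)\norm{w_1}^2,
\]
which is at least $2\vartheta|\inner{p_1}{w_1}|$ by the arithmetic--geometric mean inequality. So $h_1\le4d$ and $2\beta|\inner{p_1}{w_1}|\le4d/\vartheta$, whence $F_1-\eta_1\ge-s(C_\sigma-1)d$. Summing, we obtain
\[
\sum_{i=1}^kD_i\ge(1-\sigma)\sum_{i=1}^kS_i-(C_\sigma-1)d .
\]
This gives the first inequality in \eqref{key} with $C_\sigma$. Since $S_i=D_i+\norm{\tz_i-z_i}_M^2$ and $\sum_iD_i\le d$, it also gives $(1-\sigma)\sum_i\norm{\tz_i-z_i}_M^2\le(\sigma+C_\sigma-1)d$, which is the second one with $L_\sigma$. Remark~\ref{rem:any}(b) completes the proof.
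\end{proof}

\section{Final remarks}\label{sec:final}

Both rates of Adona and Gon\c calves follow from the descent estimate \eqref{desc} and the recursion \eqref{rec}. The argument covers all of $\mathcal R_{\ts}$ and any starting point, and it places no rank condition on $A$, $B$ or $H$. It also explains the polynomial inequality in \eqref{region}. In the form $\alpha(1-\kappa)>\theta-1$, that inequality says that the descent supplied by the residuals $e_k$ outweighs the possible ascent caused by the residuals $w_k$. We make no claim that this condition is necessary for convergence.

\end{document}
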